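# Performance Loss Bounds Beyond State Aggregation: A Characterization for Discount Factors Above One Half

Claude

*Autonomous unpublished manuscript*

Van Roy showed that, under state aggregation, weighting approximate value iteration by the invariant distribution of the greedy policy limits the per-period loss at a fixed point to $2\alpha\Delta$. Here $\alpha$ is the discount factor and $\Delta$ is the smallest possible approximation error. We determine which other approximators share this property. The approximator may be any closed set of functions on a finite state space that is invariant under addition of constants, and invariant distributions are required to have full support. If the set is closed under pointwise minimum, the bound holds, and its constant is exact unless the set contains every function. Otherwise, for every $\alpha>1/2$, some problem with $\Delta=0$ has a fixed point with positive loss. The threshold $1/2$ cannot be lowered. Among linear approximators that contain the constants, only state aggregation qualifies. For each of the others and each $\alpha>1/2$, repeating feature vectors yields problems with costs in $[0,1]$, arbitrarily small $\Delta$, and a unique fixed point whose loss is arbitrarily close to 1.

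*Key words:* approximate value iteration; state aggregation; temporal-difference learning; min-plus approximation

## 1. Preliminaries.

We work with communicating Markov decision processes (MDPs) on a finite state space $\mathcal S$, with finite action sets and discount factor $\alpha\in(0,1)$. A stationary policy $\mu$, possibly stochastic, has cost vector $g_\mu$, transition matrix $P_\mu$, and cost-to-go function $J_\mu=(I-\alpha P_\mu)^{-1}g_\mu$. Let
$$T_\mu J=g_\mu+\alpha P_\mu J,\qquad TJ=\min_\mu T_\mu J.$$
The optimal cost-to-go function $J^*$ is the unique fixed point of $T$. We write $\mathbf 1$ for the vector of ones, $e_x$ for the $x$th unit vector, $\max v$ for the largest component of $v$, and $v\wedge w$ for the pointwise minimum. We call $\mu$ *$\epsilon$-greedy* with respect to $J$ if $T_\mu J\le TJ+\epsilon\mathbf 1$, and *greedy* if this holds with $\epsilon=0$.

An *approximator* is a nonempty closed set $\mathcal V\subseteq\Re^{\mathcal S}$ such that $v+c\mathbf 1\in\mathcal V$ for all $v\in\mathcal V$ and $c\in\Re$. It need not be linear or convex. Its approximation error in a given MDP is
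$$\Delta=\min_{v\in\mathcal V}\|J^*-v\|_\infty .$$
For positive weights $\pi$, let $\Pi_\pi f$ be the nonempty set of $v\in\mathcal V$ that minimize $\sum_x\pi(x)(f(x)-v(x))^2$. Adding a constant cannot improve a minimizer, so
$$\pi^Tv=\pi^Tf\qquad\text{for all }v\in\Pi_\pi f. \tag{1}$$

A *fixed point* consists of a function $\tilde J$, a policy $\mu$ that is greedy with respect to $\tilde J$, and an invariant distribution $\pi$ of $P_\mu$ with full support, such that
$$\tilde J\in\Pi_\pi T\tilde J. \tag{2}$$
When $\mathcal V$ is the range of a matrix $\Phi$, this is the equation that TD(0) aims to solve. The *loss* of the fixed point is $(1-\alpha)\pi^T(J_\mu-J^*)$.

## 2. Preview of results.

When $\mathcal V$ consists of the functions that are constant on each cell of a partition, Van Roy [13] proved that every fixed point satisfies
$$(1-\alpha)\pi^T(J_\mu-J^*)\le 2\alpha\Delta. \tag{3}$$
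This removes a factor of order $1/(1-\alpha)$ from the bound available for preselected weights. He left open whether such a result extends to general linearly parameterized approximators.

We answer that question for each approximator separately, linear or not. Let $C(\mathcal V,\alpha)$ be the smallest $C\ge0$ such that the loss is at most $C\Delta$ at every fixed point of every MDP on $\mathcal S$ with discount factor $\alpha$. Set $C(\mathcal V,\alpha)=\infty$ if no such $C$ exists. Call $\mathcal V$ *min-closed* if $v\wedge w\in\mathcal V$ whenever $v,w\in\mathcal V$.

**Theorem 2.1.** *For any approximator $\mathcal V$ and any $\alpha\in(1/2,1)$,*
$$C(\mathcal V,\alpha)=\begin{cases}0&\text{if }\mathcal V=\Re^{\mathcal S},\\ 2\alpha&\text{if }\mathcal V\ne\Re^{\mathcal S}\text{ and }\mathcal V\text{ is min-closed},\\ \infty&\text{if }\mathcal V\text{ is not min-closed}.\end{cases}$$

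In the first case, (2) forces $\tilde J=J^*$. The second case is proved in §§4 and 5, for all $\alpha\in(0,1)$. The third takes the most work and is proved in §6. Thus, for $\alpha>1/2$, no approximator satisfies a version of (3) that merely has a worse constant, even one that depends on $\alpha$ and $\mathcal V$.

The examples of §6 have $\Delta=0$, so a bad fixed point coexists with $J^*\in\mathcal V$. One might hope to recover a bound by selecting the right fixed point. In §7 we rule this out for every linear approximator other than state aggregation, when $\alpha>1/2$ and feature vectors may be repeated. We also give an approximator that is not min-closed but has a finite constant for every $\alpha<1/2$. Section 8 treats average cost.

## 3. Closure under minimum.

The following approximators are min-closed.

(a) *State aggregation.*

(b) *Min-plus combinations* $\bigwedge_{k=1}^K(\psi_k+r_k\mathbf 1)$, $r\in\Re^K$, of arbitrary functions $\psi_k\in\Re^{\mathcal S}$.

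(c) *The solutions of any feasible system of inequalities* of the form $v(x)\ge c+\nu^Tv$, where $\nu$ is a probability distribution. This includes monotone functions on a partially ordered state space, functions with a prescribed Lipschitz bound, and concave functions on a finite subset of $\Re^d$.

Convex functions do not qualify. On three equally spaced points, $(0,1,2)\wedge(2,1,0)=(0,1,0)$.

A linear approximator is min-closed only if it is a state aggregation. To see this, group together the states at which all members of $\mathcal V$ agree, and fix $x$. For each $y$ outside the group of $x$, some $v_y\in\mathcal V$ has $v_y(x)=1$ and $v_y(y)=0$. A min-closed linear space is also closed under maximum. It therefore contains the positive part of $\mathbf 1\wedge\bigwedge_yv_y$, which is the indicator of the group.

The classical analyses of Gordon [5] and Tsitsiklis and Van Roy [11] use a fitting step that is nonexpansive in the maximum norm, and so does the proof of (3) in [13]. Closure under minimum does not imply that property. For concave functions on three equally spaced points, the projection of $(1,0,1)$ tends to $(1,0,-1)$ as the third weight vanishes. The distance from $\frac12\mathbf 1$ is then tripled.

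Later guarantees without a horizon factor, for optimistic Q-learning (Dong et al. [3]) and policy gradient methods (Russo [10]), also assume aggregation. Min-plus and max-plus bases appear in Fleming and McEneaney [4] and Akian et al. [1], with fitting operations taken from that algebra. Order properties of least-squares projection onto convex lattices are studied by Nishimura and Ok [9], and projection onto monotone functions is used in Q-learning by Kunnumkal and Topaloglu [7]. Lemma 4.1 is a one-sided relative of those order properties.

On the negative side, Tsitsiklis and Van Roy [11] showed that least-squares extrapolation can cause divergence. Young and Sutton [14] traced convergence to poor policies to errors at rarely visited states. Our examples use both mechanisms. Mehta and Meyn [8] constructed linear Q-learning examples that have multiple fixed points although the optimal function is representable. These works exhibit particular approximators that fail, whereas we must build an MDP for an arbitrary given one. Hutter et al. [6] give conditions on features for convergence of policy evaluation, which is a different question from the loss of a controlled process.

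## 4. A performance loss bound.

Closure under minimum enters through one observation: projection respects upper bounds that belong to $\mathcal V$.

**Lemma 4.1.** *If $\mathcal V$ is min-closed, $w\in\mathcal V$, $f\le w$, and $v\in\Pi_\pi f$, then $v\le w$.*

**Proof.** The function $v\wedge w$ belongs to $\mathcal V$. It agrees with $v$ where $v\le w$ and is strictly closer to $f$ where $v>w$. The weights are positive, so the latter set is empty. □

We state the bound in a form that allows exploration.

**Theorem 4.1.** *Let $\mathcal V$ be min-closed and $\alpha\in(0,1)$. Suppose that $\mu$ is $\epsilon$-greedy with respect to $\tilde J$, that $\pi$ is an invariant distribution of $P_\mu$ with full support, and that $\tilde J\in\Pi_\pi T_\mu\tilde J$. Then*
$$(1-\alpha)\pi^T(J_\mu-J^*)\le2\alpha\Delta+\epsilon.$$

**Proof.** Let $M=\max(\tilde J-J^*)$. Monotonicity of $T$ gives
$$T_\mu\tilde J\le J^*+(\alpha M+\epsilon)\mathbf 1.$$
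As in [13], Equation (1) and invariance give $\pi^T\tilde J=\pi^TT_\mu\tilde J=\pi^Tg_\mu+\alpha\pi^T\tilde J$. Hence $\pi^TT_\mu\tilde J=\pi^Tg_\mu/(1-\alpha)=\pi^TJ_\mu$, and
$$\pi^T(J_\mu-J^*)\le\alpha M+\epsilon. \tag{4}$$
So far the argument applies to any approximator.

Choose $w\in\mathcal V$ with $\|w-J^*\|_\infty=\Delta$. The function $w+(\Delta+\alpha M+\epsilon)\mathbf 1$ belongs to $\mathcal V$ and dominates $T_\mu\tilde J$. By Lemma 4.1, it dominates $\tilde J$. Thus $M\le2\Delta+\alpha M+\epsilon$, and substitution in (4) completes the proof. □

The equation in Theorem 4.1 need not have a solution. One does exist if $\mathcal V$ is convex, $\max v-\min v\le B$ for all $v\in\mathcal V$, and $\mu$ is the $\epsilon$-greedy Boltzmann policy of [13, §7] with $\epsilon>0$. The argument uses Brouwer's theorem, following de Farias and Van Roy [2]. The Boltzmann policy and its positive invariant distribution depend continuously on $J$, and hence so does $\Pi_\pi T_\mu J$. If costs are bounded in absolute value by $G$, Equation (1) shows that this map preserves the compact convex set
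$$\{v\in\mathcal V:\|v\|_\infty\le(G+B)/(1-\alpha)\}.$$
Imposing the constraint $\max v-\min v\le B$ preserves closure under minimum.

## 5. A simple example.

The next lemma turns a projection that overshoots its target into an MDP.

**Lemma 5.1.** *Let $\pi$ be a distribution with full support, let $f,J\in\Re^{\mathcal S}$, and let $v\in\Pi_\pi f$. Suppose that*
$$\alpha\,\pi^T(f-J)<f(x)-J(x)<\alpha\max(v-J)\qquad\text{for all }x\in\mathcal S. \tag{5}$$
*Then there is a two-action communicating MDP on $\mathcal S$ with $J^*=J$ in which $v$ is a fixed point with loss $(1-\alpha)\pi^T(f-J)>0$. At this fixed point, the projection and the greedy policy are unique, and the policy takes a suboptimal action at every state.*

**Proof.** Move $f$ slightly toward $v$. This preserves (5) and, by (1), the value of $\pi^Tf$. It also makes $v$ the only element of $\Pi_\pi f$.

Let $x^*$ maximize $v-J$. At each state $x$ there are two actions:

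- *Jump* costs $J(x)-\alpha J(x^*)$ and leads to $x^*$.
- *Resample* costs $f(x)-\alpha\pi^Tv$ and draws the next state from $\pi$.

Evaluated against $J$, jump yields $J(x)$, while resample yields $f(x)-\alpha\pi^T(f-J)>J(x)$. Hence $J^*=J$, and resample is suboptimal everywhere.

Evaluated against $v$, resample yields $f(x)$, while jump yields $J(x)+\alpha\max(v-J)>f(x)$. The greedy policy therefore always resamples, its invariant distribution is $\pi$, and $Tv=f$.

Finally, $(1-\alpha)\pi^TJ_\mu=\pi^Tg_\mu=(1-\alpha)\pi^Tf$, which gives the stated loss. Averaging the first inequality of (5) under $\pi$ shows that it is positive. □

For an illustration, let $\mathcal V$ be either the affine or the convex functions on three equally spaced points. Take
$$\alpha=0.9,\quad J=0,\quad \pi=(100,2,1)/103,\quad f=(0.99,4,4),\quad v=(1,3,5).$$
The weighted residual $\pi(x)(f(x)-v(x))$ is a positive multiple of $(-1,2,-1)$, so $v$ is the projection of $f$ in both cases. Condition (5) holds because $0.9\cdot111/103<0.99$ and $4<4.5$. Jumping is free, yet the greedy policy pays to resample at every state.

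The lemma also shows that the constant in (3) cannot be improved for any nontrivial approximator.

**Theorem 5.1.** *If $\mathcal V\ne\Re^{\mathcal S}$, then $C(\mathcal V,\alpha)\ge2\alpha$ for all $\alpha\in(0,1)$.*

**Proof.** Take $f_0\notin\mathcal V$, let $v\in\mathcal V$ be nearest to it in the unweighted Euclidean norm, and put $z=f_0-v$. Then $2z^Th\le\|h\|_2^2$ whenever $v+h\in\mathcal V$. Since $z\ne0$ and $\mathbf 1^Tz=0$, there is a state $x$ with $s:=-z(x)>0$.

For $\eta\in(0,1)$, set $q(x)=1$ and $q(y)=1/\eta$ for $y\ne x$. Let $f=v+z/q$, with division taken componentwise. If $v+h\in\mathcal V$, its $q$-weighted squared distance from $f$ exceeds that of $v$ by
$$\sum_yq(y)h(y)^2-2z^Th\ge0.$$
Thus $v\in\Pi_\pi f$ for the distribution $\pi$ proportional to $q$.

Let $J=f-c\mathbf 1$, where $0<(1-\alpha)c<\alpha s$. Then (5) holds, and Lemma 5.1 gives loss $(1-\alpha)c$. Comparing $J$ with $v-(c+s/2)\mathbf 1$ gives $\Delta\le s/2+\eta\|z\|_\infty$. Now let $\eta\downarrow0$ and $(1-\alpha)c\uparrow\alpha s$. □

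## 6. Necessity of closure under minimum.

The following result completes the proof of Theorem 2.1.

**Theorem 6.1.** *If $\mathcal V$ is not min-closed and $\alpha\in(1/2,1)$, there is a two-action communicating MDP on $\mathcal S$ with $J^*\in\mathcal V$ and a fixed point with positive loss. Its policy takes a suboptimal action at every state.*

The proof passes through a geometric property that does not involve $\alpha$. For nonempty $A\subseteq\mathcal S$, let $\mathcal V_A$ be the closure in $\Re^A$ of the restrictions of members of $\mathcal V$. Each $\mathcal V_A$ is an approximator on $A$, and $\mathcal V_{\mathcal S}=\mathcal V$.

Say that $\mathcal V$ has the *lowering property* if the following holds whenever $|A|\ge2$, $x\in A$, and $v,w\in\mathcal V_A$. If the difference $d=v-w$ satisfies
$$d(x)>0\qquad\text{and}\qquad 0\le d(y)\le d(x)/2\quad\text{for all }y\in A\setminus\{x\}, \tag{6}$$
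then $v-se_x\in\mathcal V_A$ for some $s\in(0,d(x))$.

**Lemma 6.1.** *If $\mathcal V$ lacks the lowering property and $\alpha\in(1/2,1)$, the hypotheses of Lemma 5.1 can be met with $J\in\mathcal V$.*

**Proof.** Let $A,x,v,w$ witness the failure. Add $\min_{y\in A\setminus\{x\}}d(y)$ to every component of $w$. The result is still a witness, and now $d(b)=0$ for some $b\in A\setminus\{x\}$. Put $D=d(x)$. Choose $t\in(D/2,\alpha D)$ and then $c>0$ with $t+c<\alpha(D+c)$.

Define $f=v$ on $A\setminus\{x\}$ and $f(x)=w(x)+t$. For $J=w-c\mathbf 1$, the components of $f-J$ lie in $[c,t+c]$, and the component at $b$ equals $c$. Hence
$$\alpha\,(f-J)(b)<(f-J)(y)<\alpha\,(v-J)(x)\qquad\text{for all }y\in A. \tag{7}$$
These inequalities are strict, so they also hold for some $J\in\mathcal V$ whose restriction is close to $w-c\mathbf 1$. Fix this $J$. For $y\notin A$, put $f(y)=J(y)+(f-J)(b)$. Then (7) holds for all $y\in\mathcal S$.

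For each $n$, assign weight $n^2$ to $b$, weight $n$ to the other states of $A\setminus\{x\}$, weight 1 to $x$, and weight $\eta_n\in(0,1]$ to each state outside $A$. Because $v\in\mathcal V_A$, some member of $\mathcal V$ has weighted squared distance from $f$, summed over $A$, less than $(D-t)^2+1/n$. Choose $\eta_n$ so small that this remains true of the sum over $\mathcal S$. Let $\pi_n$ be the normalized weights, and take $v_n\in\Pi_{\pi_n}f$.

It follows that $v_n\to v$ on $A\setminus\{x\}$ and $\limsup_n|v_n(x)-f(x)|\le D-t$. Every limit point of the restrictions of $v_n$ to $A$ therefore belongs to $\mathcal V_A$ and has the form $v-se_x$ with
$$0\le s\le2(D-t)<D.$$
The failure of the lowering property forces $s=0$, so $v_n(x)\to v(x)$. Also, $\pi_n$ converges to the point mass at $b$. By (7), condition (5) holds for $\pi_n,f,J,v_n$ when $n$ is large. □

It remains to show that the lowering property implies closure under minimum. Call a state $y$ *free* for an approximator $\mathcal W$ if $h-se_y\in\mathcal W$ for all $h\in\mathcal W$ and $s\ge0$.

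**Lemma 6.2.** *Let $\mathcal W$ be an approximator that contains $h\wedge w$ whenever $h,w\in\mathcal W$ and $h$ exceeds $w$ at exactly one state. Let $z$ be a function such that each state $y$ either is free or satisfies $z-\delta_ye_y\in\mathcal W$ for some $\delta_y>0$. Then any $h\in\mathcal W$ with $h\ge z$ can be brought to $z$ in finitely many steps, each of which lowers one component and stays in $\mathcal W$.*

**Proof.** If $h\ne z$, let $y$ maximize $h-z$, with maximum $c>0$. If $y$ is free, lower $h(y)$ by $c$. Otherwise, let $s=\min(c,\delta_y)$ and
$$w=z-\delta_ye_y+(c+\delta_y-s)\mathbf 1\in\mathcal W.$$
Then $w\ge h$ away from $y$, and $w(y)=h(y)-s$. Hence $h-se_y=h\wedge w\in\mathcal W$.

In both cases the new function dominates $z$. Each step either eliminates a component of $h-z$ or reduces it by the fixed amount $\delta_y$, so the process terminates. □

**Lemma 6.3.** *An approximator with the lowering property is min-closed.*

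**Proof.** We show by induction on $|A|$ that every $\mathcal V_A$ is min-closed. If $|A|=1$, then $\mathcal V_A=\Re$. Let $|A|\ge2$, and assume the claim for smaller sets. The *$x$-fiber* of $z\in\Re^A$ is the closed set $\{s\in\Re:z+se_x\in\mathcal V_A\}$.

*Step 1: Every fiber is an interval.* Apply the lowering property to two members of $\mathcal V_A$ that differ only at $x$. It shows that a fiber contains a point strictly between any two of its points. A closed subset of $\Re$ with this property is an interval, possibly empty.

*Step 2: If $x\ne y$ and the $x$-fiber and $y$-fiber of $z$ both contain positive numbers, then $z\in\mathcal V_A$.* Otherwise, by Step 1, these fibers have least elements $\delta_x,\delta_y>0$. By symmetry, assume $\delta_x\ge\delta_y$. Take
$$v=z+\delta_xe_x,\qquad w=z+\delta_ye_y-\delta_y\mathbf 1.$$
Their difference equals $\delta_x+\delta_y$ at $x$, zero at $y$, and $\delta_y$ elsewhere, so (6) holds. Lowering $v$ at $x$ contradicts the minimality of $\delta_x$.

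*Step 3: If $x$ is not free for $\mathcal V_A$, every $h\in\mathcal V_{A\setminus\{x\}}$ extends to a member of $\mathcal V_A$, and its extensions have a least value $\ell_x(h)$ at $x$.* Call $v\in\mathcal V_A$ *lowest* if its $x$-fiber contains no negative number. Since $x$ is not free, Step 1 shows that some nonempty fiber is bounded below, so a lowest function exists.

For any lowest $v$ and any $w\in\mathcal V_A$,
$$v(x)-w(x)\le3\max_{y\in A\setminus\{x\}}|v(y)-w(y)|. \tag{8}$$
Indeed, let $t$ denote the maximum on the right. If (8) failed, the pair $v$ and $w-t\mathbf 1$ would satisfy (6), and $v$ could be lowered at $x$.

By (8), every nonempty $x$-fiber is bounded below. Any $h\in\mathcal V_{A\setminus\{x\}}$ is therefore a limit of restrictions of lowest functions. Applying (8) in both directions shows that these functions form a Cauchy sequence. Its limit belongs to $\mathcal V_A$ and extends $h$. A least extension exists because fibers are closed.

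*Step 4: If $v,w\in\mathcal V_A$ and $z=v\wedge w\notin\mathcal V_A$, no fiber of $z$ contains a positive number.* Suppose that the $x$-fiber does. Then $x$ is not free, so $\ell_x$ is defined.

Consider a state $y\ne x$ that is not free. By the induction hypothesis, the restriction of $z$ to $A\setminus\{y\}$ belongs to $\mathcal V_{A\setminus\{y\}}$. By Step 3, the $y$-fiber of $z$ is nonempty. It does not contain zero, and by Step 2 it contains no positive number. Thus $z-\delta_ye_y\in\mathcal V_A$ for some $\delta_y>0$.

Let primes denote restriction to $A\setminus\{x\}$. A state $y\neq x$ that is free for $\mathcal V_A$ is also free for $\mathcal V_{A\setminus\{x\}}$. Hence Lemma 6.2 applies to the min-closed set $\mathcal V_{A\setminus\{x\}}$ and the function $z'$. Exchanging $v$ and $w$ if necessary, assume $v(x)=z(x)$, and use the lemma to descend from $v'$ to $z'$.

No step $h\mapsto h-se_y$ of this descent increases $\ell_x$. If one did, consider the function equal to $h-se_y$ away from $x$ and to $\ell_x(h)$ at $x$. Its $x$-fiber and $y$-fiber would both contain positive numbers. Step 2 would place it in $\mathcal V_A$, contrary to the definition of $\ell_x(h-se_y)$.

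Consequently,
$$\ell_x(z')\le\ell_x(v')\le v(x)=z(x).$$
The $x$-fiber of $z$ thus contains a nonpositive number as well as a positive one. By Step 1 it contains zero, which is a contradiction.

*Step 5: Conclusion.* If $h,w\in\mathcal V_A$ and $h$ exceeds $w$ at exactly one state $x$, the $x$-fiber of $h\wedge w$ contains a positive number. By Step 4, $h\wedge w\in\mathcal V_A$. So $\mathcal V_A$ itself satisfies the first hypothesis of Lemma 6.2.

Now suppose that $z=v\wedge w\notin\mathcal V_A$ for some $v,w\in\mathcal V_A$. For each state $y$ that is not free, the $y$-fiber of $z$ is nonempty, by the induction hypothesis and Step 3. By Step 4, it consists of negative numbers. Lemma 6.2 then brings $v$ to $z$ within $\mathcal V_A$, which is a contradiction. □

Theorem 6.1 follows from Lemmas 6.3, 6.1, and 5.1.

## 7. Linear approximators.

Let $\mathcal V$ be the range of a matrix $\Phi$ with $K$ linearly independent columns, and assume $\mathbf 1\in\mathcal V$. The bound (3) holds for an aggregation however many states share each feature vector. For any other $\Phi$, allowing such repetition defeats every rule for selecting among fixed points.

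**Theorem 7.1.** *Suppose that the range of $\Phi$ contains $\mathbf 1$ and is not a state aggregation. Let $\alpha\in(1/2,1)$, $\delta\in(0,1)$, and*
$$n=\left\lceil\frac{\log(1/((1-\alpha)\delta))}{\log(2\alpha)}\right\rceil .$$
*After appending to $\Phi$ at most $Kn$ copies of its rows, there is an MDP on the enlarged state space with the following properties.*

(i) *Costs lie in $[0,1]$, each state has at most two actions, and every policy is irreducible.*

(ii) *$\Delta\le\delta$.*

(iii) *There is exactly one fixed point, and its loss exceeds $1-\delta$.*

**Proof.** *Choice of states.* Since the range is not an aggregation, the distinct rows of $\Phi$ are linearly dependent. Take a minimal dependence among them. Its coefficients sum to zero because $\mathbf 1\in\mathcal V$, so it involves at least three rows. Scale it so that the positive coefficients sum to 1 and the negative ones to $-1$. Some coefficient then has absolute value at most $1/2$. Let $x_0$ be a state with the corresponding row.

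Solve the dependence for this row, and extend the other rows in it to a basis of rows. After a change of parameters, the basis rows, located at states $b_1,\dots,b_K$, are the unit vectors. The row $a$ at $x_0$ satisfies
$$\sum_{i\in I}a_i\ge2,\qquad\text{where }I=\{i:a_i>0\}. \tag{9}$$

*The MDP.* Write $(i,0)$ for $b_i$. For each $i\in I$, add states $(i,1),\dots,(i,n)$ with the same row as $b_i$. Let $N$ be the total number of states. A *reset* draws the next state uniformly. Put $c_j=(2\alpha)^{j-n}$, and let $\rho>0$ be small.

- At $(i,j)$, the action *hold* resets with probability $\rho^{j+1}$ and otherwise stays put. It costs $c_j$ if $i\in I$ and zero if $i\notin I$.
- At $(i,j)$ with $j\ge1$, the action *jump* costs zero and leads to $x_0$.
- Every other state, including $x_0$, resets at zero cost.

Property (i) is immediate. Jumping whenever possible costs at most $c_0$ per period. Hence $0\le J^*\le c_0\mathbf 1/(1-\alpha)\le\delta\mathbf 1$, which gives (ii).

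*The projected equation for a given policy.* Below, the constants in $O(\cdot)$ do not depend on $\rho$ or on the policy. Fix a possibly stochastic policy $\mu$, and scale its invariant distribution so that resets supply one unit of flow to each state. Each state other than $x_0$ then emits one unit through resets and jumps, and $x_0$ emits at most $N$. The remaining flow consists of stays. The stay flow $h_{ij}$ at $(i,j)$ satisfies
$$0\le h_{ij}\le\rho^{-(j+1)}-1, \tag{10}$$
with equality on the right if $\mu$ holds there with probability one. In particular, $h_{i0}=1/\rho-1$.

The equation $\Phi r=\Pi_\pi T_\mu\Phi r$ has a unique solution, because $\Pi_\pi T_\mu$ is a contraction in the $\pi$-weighted Euclidean norm (Tsitsiklis and Van Roy [12]). Put $R_i=(1-\alpha)r_i$. Let $\bar c_i$ be the average holding cost over the states $(i,j)$, with weights $h_{ij}$. Resets and jumps carry total flow at most $2N$, so the $i$th normal equation reads
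$$\Big(\sum_jh_{ij}\Big)(\bar c_i-R_i)=O(1+\|r\|_\infty).$$
For small $\rho$, it follows first that $r=O(1)$ and then that
$$R_i=\bar c_i+O(\rho). \tag{11}$$
In particular, $R_i=O(\rho)$ for $i\notin I$. Evaluated against $\Phi r$, jumping from $(i,j)$ is more expensive than holding by
$$\frac{\alpha}{1-\alpha}\Big(\sum_{k\in I}a_kR_k-R_i\Big)-c_j+O(\rho). \tag{12}$$

*Uniqueness.* Suppose that $\mu$ is greedy with respect to $\Phi r$. Let $i$ minimize $R_i$ over $I$, and let $j$ be the largest index such that $\mu$ holds at $(i,j)$ with probability one. By (10), smaller indices carry a fraction $O(\rho)$ of the weight in $\bar c_i$. Larger indices have larger costs. Hence $R_i\ge c_j-O(\rho)$.

If $j<n$, then (9) shows that the quantity (12) at $(i,j+1)$ is at least
$$\Big(\frac{\alpha}{1-\alpha}-2\alpha\Big)c_j-O(\rho).$$
Since $\alpha>1/2$, this is positive for small $\rho$. Thus $\mu$ holds at $(i,j+1)$ with probability one, contrary to the choice of $j$.

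So $j=n$. By the minimality of $R_i$ and (11), $R_k=1+O(\rho)$ for every $k\in I$. Now (12) is at least $\alpha/(1-\alpha)-1-O(\rho)>0$ at every state that offers a choice. Hence $\mu$ always holds.

*Existence and loss.* For the policy that always holds, (10) and (11) give $R_k=1+O(\rho)$ for $k\in I$. By (12), this policy is greedy with respect to its own solution. Its invariant distribution puts mass $1-O(\rho)$ on the states $(i,n)$, where the cost is 1. Its loss is therefore at least $1-O(\rho)-(1-\alpha)\delta$, which exceeds $1-\delta$ for small $\rho$. □

A small amount of exploration does not repair this example. Fix $\rho$, and consider solutions of $\Phi r=\Pi_\pi T_\mu\Phi r$ in which $\mu$ is $\epsilon$-greedy with respect to $\Phi r$. The pairs $(r,\mu)$ are bounded by (11), and $\pi$ is continuous in $\mu$ by irreducibility. Every limit point as $\epsilon\downarrow0$ is thus the unique fixed point. For small enough $\epsilon$, all these solutions have loss greater than $1-\delta$.

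Finally, the threshold $1/2$ in Theorems 2.1, 6.1, and 7.1 cannot be lowered. The approximator in the next theorem is linear and is not an aggregation.

**Theorem 7.2.** *Suppose that the rows of $\Phi$ are $(1,0)$, $(1,1)$, and $(1,2)$, each appearing at least once. Then, for $\alpha\in(0,1/2)$,*
$$C(\mathcal V,\alpha)\le\frac{2\alpha(2-\alpha)}{1-2\alpha}.$$

**Proof.** Let $\mathcal S_k$ be the set of states with row $(1,k)$. Given a fixed point, put $M=\max(\tilde J-J^*)$ and choose $w\in\mathcal V$ with $\|w-J^*\|_\infty=\Delta$. Let $d_k$ be the value of $\tilde J-w$ on $\mathcal S_k$. Then $d_2=2d_1-d_0$, and by symmetry we may assume $d_0\le d_1\le d_2$. We have $M\le d_2+\Delta$ and
$$\alpha(d_0-\Delta)\mathbf 1\le T\tilde J-J^*\le\alpha M\mathbf 1.$$

Let $z_k=\sum_{x\in\mathcal S_k}\pi(x)(T\tilde J-\tilde J)(x)$. The normal equations give $(z_0,z_1,z_2)=c(1,-2,1)$ for some $c$. If $z_k\ge0$, then $\tilde J\le T\tilde J$ somewhere in $\mathcal S_k$, so $d_k\le\alpha M+\Delta$.

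If $c\ge0$, this applies to $k=2$ and gives $M\le2\Delta/(1-\alpha)$. If $c<0$, it applies to $k=1$. In that case $z_0<0$ also gives $\alpha(d_0-\Delta)\le d_0+\Delta$, so
$$M\le2d_1-d_0+\Delta\le2\alpha M+3\Delta+\frac{1+\alpha}{1-\alpha}\Delta.$$
In both cases, $(1-\alpha)M\le(4-2\alpha)\Delta/(1-2\alpha)$. The result follows from (4) with $\epsilon=0$. □

## 8. Extensions and open issues.

We have not classified the approximators with a finite constant when $\alpha\le1/2$. Our counterexamples also use very uneven invariant distributions, so they leave room for bounds that depend on the smallest stationary probability. Like (3), Theorem 4.1 concerns fixed points and does not supply an algorithm that converges to one.

The characterization carries over to an average-cost objective. Set $\alpha=1$ in $T$ and $T_\mu$. In a communicating MDP, the minimal average cost $\lambda^*$ satisfies $Th^*=h^*+\lambda^*\mathbf 1$ for some differential cost function $h^*$. The first part of the following result extends [13, Theorem 9.1].

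**Theorem 8.1.** *Consider solutions of $\tilde J\in\Pi_\pi(T_\mu\tilde J-\tilde\lambda\mathbf 1)$, where $\mu$ is $\epsilon$-greedy with respect to $\tilde J$ and $\pi$ is an invariant distribution of $P_\mu$ with full support. If $\mathcal V$ is min-closed, every solution satisfies*
$$\pi^Tg_\mu-\lambda^*\le2\min_{v\in\mathcal V}\|h^*-v\|_\infty+\epsilon.$$
*If $\mathcal V$ is not min-closed, some communicating MDP on $\mathcal S$ with $h^*\in\mathcal V$ has a solution with $\epsilon=0$ and $\pi^Tg_\mu>\lambda^*$.*

**Proof.** Equation (1) and invariance give $\tilde\lambda=\pi^Tg_\mu$. With $M=\max(\tilde J-h^*)$, we have
$$T_\mu\tilde J-\tilde\lambda\mathbf 1\le h^*+(M+\lambda^*-\tilde\lambda+\epsilon)\mathbf 1.$$
If $\mathcal V$ is min-closed, Lemma 4.1 applies as in the proof of Theorem 4.1 and yields
$$M\le2\min_{v\in\mathcal V}\|h^*-v\|_\infty+M+\lambda^*-\tilde\lambda+\epsilon.$$
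This is the first claim.

If $\mathcal V$ is not min-closed, Lemmas 6.3 and 6.1 provide $J\in\mathcal V$, $\pi$, $f$, and $v\in\Pi_\pi f$ that satisfy (5) with $3/4$ in place of $\alpha$. Hence
$$\max(f-J)-\min(f-J)<\max(v-J)-\pi^T(f-J).$$
We can therefore choose $\tilde\lambda$ with
$$0\le\pi^T(f-J)-\min(f-J)<\tilde\lambda<\max(v-J)-\max(f-J).$$
Define the two actions of Lemma 5.1 with $\alpha=1$, and add $\tilde\lambda$ to the cost of resampling. The lower bound on $\tilde\lambda$ gives $TJ=J$, so $\lambda^*=0$ and we may take $h^*=J$. The upper bound makes resampling greedy with respect to $v$, and $Tv-\tilde\lambda\mathbf 1=f$. Thus $v$ is a solution, with average cost $\tilde\lambda>0$. □
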